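# Sparse Decomposition over Analytic Dictionaries with Generic Positions and Arbitrary Amplitudes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number spark(A)spark(B)/4 has been observed as a critical sparsity for two-dimensional (2D) signals. We ask whether it is a true threshold when the atoms have continuous positions, a null set of supports may be discarded, and the amplitudes are arbitrary. We consider any real analytic dictionary in $\mathbb R^M$, with $D\ge2$ position parameters, whose derivatives of order $O(M^{1/D})$ span $\mathbb R^M$. For fixed $D$, the largest decodable sparsity is $\min\{\sigma,M/(D+2)\}+o(M)$, where $\sigma$ measures the aliasing of the dictionary. Neither shift invariance nor separability is needed. For every pair of analytic dictionaries with full spark (counting multiplicities), the threshold is asymptotically spark(A)spark(B)/4. For the stronger property of being the unique sparsest solution, we prove the lower bound $\min\{\sigma,2M/(3D+3)\}-o(M)$, which we do not show to be sharp.

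***Index Terms***— Sparse decomposition, separable dictionary, spark, identifiability, aliasing.

## 1. INTRODUCTION

A 2D signal is decomposed over a separable dictionary by writing $X=ASB^T$ with $S$ sparse. The standard uniqueness guarantee [2] allows fewer than $\operatorname{spark}(B\otimes A)/2$ atoms, and this spark is only the smaller of the two sparks [1, 3]. Ghafari, Babaie-Zadeh and Jutten [1] showed that two solutions coincide if each occupies fewer than $\operatorname{spark}(A)/2$ rows and $\operatorname{spark}(B)/2$ columns. Such solutions can have almost $\operatorname{spark}(A)\operatorname{spark}(B)/4$ atoms. In their experiment the same number reappeared for positions drawn at random. Is it then a threshold for generic positions, whatever the dictionary?

We study this question for continuous positions. Let $\Omega\subset\mathbb R^D$ be open and connected, with $D\ge2$. A *dictionary* is a real analytic map $\varphi:\Omega\to\mathbb R^M$ whose values span $\mathbb R^M$. A *signal* is a finitely supported function $s$ on $\Omega$, and its measurement is $\Phi s=\sum_t s(t)\varphi(t)$. The model of [1] corresponds to $\varphi(x,y)=a(x)\otimes b(y)$. There are two forms of the question:

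1. (Decodability) What is the largest $k=k^*$ such that $\Phi$ is injective on the signals with at most $k$ atoms, once a Lebesgue null set of supports of each size is discarded?
2. (Sparsest solution) What is the largest $k=k_0$ such that, for almost every support of each size up to $k$, every signal with that support is the unique sparsest solution?

Both require success for *all* amplitudes, and $k_0\le k^*$. The first compares two signals from one class of supports, as the proof in [1] does. It asks whether any decoder exists, in the spirit of [4].

For generic amplitudes, identifiability on algebraic varieties is known close to the parameter count $M/(D+1)$, under non-defectivity and Gauss map hypotheses [5]. For uniformly sampled exponentials with generic frequencies, Hankel arguments give about $M/2^D$ [6, 7]; see also [8]. For ternary forms, Angelini and Chiantini [9] found the sharp bound valid for all amplitudes, which is about $M/4$. The last two approaches rest on shift or polynomial structure. For a prescribed dictionary without such structure, we know of no earlier guarantee proportional to $M$ for almost all positions and all amplitudes.

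Our answer involves two invariants.

- The *order* $n$ is the least integer such that the derivatives of $\varphi$ of order less than $n$ span $\mathbb R^M$ at some point. We put $w=\binom{n+D-2}{D-1}$.
- The *aliasing number* $\sigma$ is the least dimension of a subspace $F$ for which
$$\varphi(t)-\mu(t)\varphi(\psi(t))\in F\tag{1}$$
on some nonempty open set. Here $\mu$ is analytic and nowhere zero, and $\psi$ is an analytic diffeomorphism onto an open subset of $\Omega$, with no fixed point.

We prove that every dictionary satisfies
$$\min\left\{\sigma,\left\lfloor\frac{M-2w-\binom{D+1}{2}}{D+2}\right\rfloor\right\}\le k^*\le\min\left\{\sigma,\ \frac{M}{D+2}+O_D(\sqrt{Mw})\right\}.\tag{2}$$
If $n^D=O(M)$, then $w=o(M)$ and the two sides agree up to $o(M)$. Under the same condition, $k_0\ge\min\{\sigma,(1-o(1))\,2M/(3D+3)\}$. So the 4 of [1] is best read as $D+2$ rather than $2^D$: each atom of the signal allows a competitor $D$ coordinates and two free amplitudes.

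Several tools are classical. Differentiating a linear relation is Terracini's idea. The spaces $G_l$ below are a relative, dual version of the fundamental forms of [10]. Cutting a set of monomials into pieces is a toric degeneration, as in [11].

Section 2 proves the lower bound in (2), and Section 3 the upper bound. Section 4 treats $k_0$, and Section 5 returns to separable dictionaries.

## 2. UNIQUENESS

We write $\langle T\rangle$ for the span of the atoms at the points of $T$. Let $J_l(t)$ be the span of the derivatives of $\varphi$ of order at most $l$ at $t$. Put $J_{-1}=0$ and $J_l(T)=\sum_{t\in T}J_l(t)$. Let $H_l$ be the space of forms of degree $l$ in $\xi_1,\dots,\xi_D$, and let $r_l=\dim H_l$, with $r_l=0$ for $l<0$. Thus $w=r_{n-1}$.

A *moving subspace* is the span of finitely many analytic vector functions on an open set. Each proof involves finitely many such spaces. We always shrink the domain so that it is connected, all these spaces have constant dimension and analytic bases, and $J_{n-1}=\mathbb R^M$ at the free points. The notation $\partial Q\subset V$ means that the first derivatives of all analytic sections of $Q$ lie in $V$. If $\partial Q\subset Q$, then $Q$ is constant.

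For a subspace $Q$ moving with one point $t$, define
$$G_l(Q)=\{g\in H_l:\ g(\partial)\varphi(t)\in Q+J_{l-1}(t)\}.$$
Directly from this definition,
$$\dim(Q+J_j)-\dim Q=\sum_{l\le j}\bigl(r_l-\dim G_l(Q)\bigr).\tag{3}$$
Differentiating the defining inclusion gives
$$\partial Q\subset V\ \Longrightarrow\ H_1\,G_l(Q)\subset G_{l+1}(V).\tag{4}$$

**Lemma 1.** *Let $\partial Q\subset Q+J_1(t)$. If $G_l(Q)\neq0$ for some $l\ge1$, then $\operatorname{codim}Q\le lw$. This also holds for $D=1$.*

*Proof.* For $i\ge1$ we have $G_{i+1}(Q+J_1)=G_{i+1}(Q)$. So if $0\ne g\in G_l(Q)$, then (4) gives $gH_{i-l}\subset G_i(Q)$ for all $i\ge l$. By (3),
$$\operatorname{codim}Q\le\sum_{i<n}(r_i-r_{i-l})\le lw.\qquad\square$$

By analyticity, the atoms over any open set span $\mathbb R^M$. Hence a constant proper subspace $Q$ has $G_0(Q)=0$. If moreover $\operatorname{codim}Q>w$, Lemma 1 shows that adding $J_1(t)$ at a generic point raises its dimension by $D+1$.

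We now consider relations
$$\sum_{t\in C\cup T\cup T'}z_t\,\varphi(t)=0,\qquad z\ne0,\quad z_t\neq0\ \text{ for } t\in T\cup T',\tag{5}$$
where $C$, $T$, $T'$ are disjoint tuples of distinct points. The next lemma is the main step.

**Lemma 2.** *Let $T=(t_1,\dots,t_m)$, $m\ge1$, range over an open set. Let $C$ be fixed, and let $T'$ and $z$ be analytic functions of $T$ satisfying (5). Put $P=\langle C\cup T\cup T'\rangle$ and $V=P+J_1(T)$. If $\partial P\subset V$ and $\dim V<M-2w-r_2$, then $\sigma<|C|+|T'|$.*

*Proof.* Fix $i$, and let $E$ be either $0$ or $J_2(t_j)$ for some $j\ne i$. As a function of $t_i$ alone, the space
$$Q=P+E+\sum_{u\neq i}J_1(t_u)$$
satisfies $\partial Q\subset Q+J_1(t_i)=V+E$. Its codimension exceeds $2w$, so Lemma 1 gives $G_1(Q)=G_2(Q)=0$. Consequently:

(a) the $Dm$ vectors $\partial_a\varphi(t_i)$ are independent modulo $P$;

(b) no nonzero $g\in H_2$ has $g(\partial)\varphi(t_i)\in V+E$.

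Let $\partial_{ia}$ denote differentiation in the $a$-th coordinate of $t_i$. For a section $p$ of $P$, by (a) there are unique linear forms $\ell_{ia}^{\,j}\in H_1$, depending analytically on $T$, such that
$$\partial_{ia}p\equiv\sum_j\ell_{ia}^{\,j}(\partial)\varphi(t_j)\pmod P.$$
Differentiate again and use $\partial_{jb}\partial_{ia}p=\partial_{ia}\partial_{jb}p$. This gives
$$(\xi_b\ell_{ia}^{\,j})(\partial)\varphi(t_j)\equiv(\xi_a\ell_{jb}^{\,i})(\partial)\varphi(t_i)\pmod V.$$
For $i\neq j$, (b) forces $\ell_{ia}^{\,j}=0$. For $i=j$, it forces $\xi_b\ell_{ia}^{\,i}=\xi_a\ell_{ib}^{\,i}$. Since $D\ge2$, it follows that $\ell_{ia}^{\,i}=\lambda_i(p)\xi_a$ with a scalar independent of $a$. Thus
$$\partial_{ia}p\equiv\lambda_i(p)\,\partial_a\varphi(t_i)\pmod P.\tag{6}$$

By the product rule, $\lambda_i$ is a linear functional on $P$ at each point of the domain. It vanishes on $\langle C\rangle$, and $\lambda_i(\varphi(t_j))=\delta_{ij}$. Hence $F=\bigcap_i\ker\lambda_i$ has dimension $\dim P-m$, which is less than $|C|+|T'|$ by (5).

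We claim that $F$ is constant. If $p$ is a section of $F$, then its first derivatives are sections of $P$. Applying (6) to them gives
$$\lambda_j(\partial_{ia}p)\,\partial_b\varphi(t_j)\equiv\lambda_i(\partial_{jb}p)\,\partial_a\varphi(t_i)\pmod P.$$
Given $i,a,j$, choose $b$ with $(j,b)\ne(i,a)$. Then (a) yields $\lambda_j(\partial_{ia}p)=0$. So $\partial F\subset F$, as claimed.

Finally, apply $\lambda_1$ to (5). Since $z_{t_1}\ne0$, some $t'\in T'$ has $\lambda_1(\varphi(t'))\ne0$. By the chain rule, all the vectors $\partial_{ia}[\varphi(t')]$ lie in the span of the $D$ vectors $(\partial_a\varphi)(t')$. So (6) and (a) show that $\lambda_i(\varphi(t'))=0$ for $i\neq1$, and that the Jacobian of $t_1\mapsto t'$ is invertible. Therefore
$$\varphi(t')-\lambda_1(\varphi(t'))\,\varphi(t_1)\in F.$$
Freezing $t_2,\dots,t_m$ gives (1), so $\sigma\le\dim F$. $\square$

To produce analytic families of relations, we use two standard facts. An analytic subset of an open set is a countable union of connected analytic submanifolds, called strata [12]. An analytic map from a stratum to a Euclidean space either has null image or is a submersion on a dense open subset.

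**Theorem 1 (Uniqueness).** *For every dictionary, if $k\le\sigma$ and $(D+2)k\le M-2w-r_2$, then $k^*\ge k$.*

*Proof.* For all sizes with $|C|+|T|\le k$ and $|C|+|T'|\le k$, stratify the set of solutions $(C,T,T',z)$ of (5). Project each stratum to $(C,T)$ and to $(C,T')$. Discard all the images that are null, together with their permutations.

Suppose that two distinct remaining signals have the same measurement, and let $C$ be the intersection of their supports. Their difference is a relation (5), on a stratum whose two images are both non-null. So both projections are submersions on some nonempty open part of that stratum. If $T=T'=\emptyset$, then $|C|\le M$ generic atoms are dependent, which is impossible. By symmetry, assume $T\ne\emptyset$.

Put $P=\langle C\cup T\cup T'\rangle$. Take a tangent vector to the stratum that fixes $C$ and moves only one coordinate of one point of $T'$. Differentiating (5) along all such vectors gives
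$$J_1(T')\subset P+J_1(T)=:V.$$
Now freeze $C$ and take a local analytic section over $T$. Along this section $\partial P\subset V$, and
$$\dim V\le|C|+|T'|-1+(D+1)|T|\le(D+2)k-1.$$
Lemma 2 gives $\sigma<k$, a contradiction. $\square$

## 3. NON-UNIQUENESS

Call a relation (5) a *stable collision of size $k$* if $T\neq\emptyset$, $|C|+|T|=|C|+|T'|=k$, and
$$\langle C\cup T\rangle+J_1(T')=\langle C\cup T'\rangle+J_1(T)=\mathbb R^M.\tag{7}$$
This notion is local near the points involved. It is preserved by invertible linear maps of $\mathbb R^M$, by changes of variables, and by multiplying $\varphi$ by a nowhere zero analytic function.

**Lemma 3.** *A stable collision of size $k$ implies $k^*<k$. It also persists under sufficiently small $C^1$ perturbations of $\varphi$ near its points.*

*Proof.* By (7), the left side of (5) is a submersion as a function of $(z,T')$, and also as a function of $(z,T)$. So the nearby solutions form a manifold, whose projections to $(C,T)$ and $(C,T')$ are submersions. Preimages of null sets are then null, so some solution avoids any prescribed null sets of supports. That solution is the difference of two signals with supports $C\cup T$ and $C\cup T'$.

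A zero of a submersion survives a small $C^1$ perturbation, and the remaining conditions are open. $\square$

We say that an analytic map $a$ from an interval to $\mathbb R^{n_1}$ has *full spark* if no nontrivial combination of its coordinates has $n_1$ zeros, counted with multiplicity. Then $\operatorname{spark}(a)=n_1+1$.

**Lemma 4.** *(i) If $a$ and $b$ have full spark, then $a\otimes b$ has a stable collision of size $\lceil\operatorname{spark}(a)/2\rceil\,\lceil\operatorname{spark}(b)/2\rceil$.*

*(ii) For large $L$, the dictionary $(t^\alpha)_{\alpha\in\{0,\dots,L-1\}^D}$ on the positive orthant has a stable collision of size $L^D/(D+2)+O_D(L^{D-1})$.*

*Proof.* (i) Let $a$ and $b$ have $n_1$ and $n_2$ coordinates. Choose disjoint sets $X_0,X_1$ of $\lceil(n_1+1)/2\rceil$ points each. Any $n_1+1$ atoms form a minimal dependent set. So some vector $u$ is represented on both $X_0$ and $X_1$ with all coefficients nonzero. Full spark also gives
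$$J_1(X_0)=J_1(X_1)=\langle X_0\cup X_1\rangle=\mathbb R^{n_1}.$$
Choose $Y_0,Y_1$ and $u'$ in the same way for $b$.

For $p,q\in\{0,1\}$, put $\bar p=1-p$ and $\bar q=1-q$. The vector $u\otimes u'$ is represented on $X_p\times Y_q$ and on $X_{\bar p}\times Y_{\bar q}$. Moreover,
$$J_1(X_{\bar p}\times Y_{\bar q})=\mathbb R^{n_1}\otimes\langle Y_{\bar q}\rangle+\langle X_{\bar p}\rangle\otimes\mathbb R^{n_2}.$$
The space $\langle X_p\times Y_q\rangle$ spans the quotient by this subspace. This proves (7) with $C=\emptyset$, the other equality being symmetric.

(ii) For $D=2$, use (i). For $D\ge3$, consider the monomial dictionary in the last $D-2$ variables. It has dimension $M'=L^{D-2}$ and invariant $w'=O(L^{D-3})$. Choose four generic sets $Z_{pq}$ of $e=\lceil M'/(D+2)\rceil$ points, and let $Z$ be their union. By the remark after Lemma 1, for large $L$,
$$\operatorname{codim}J_1(Z_{pq})\le\max\{M'-(D-1)e,\ w'\}\le3e.$$
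The other $3e$ points fill the remainder, so $J_1(Z_{pq})+\langle Z\rangle=\mathbb R^{M'}$ for each $(p,q)$. Set
$$T=\bigcup_{p,q}X_p\times Y_q\times Z_{pq},\qquad T'=\bigcup_{p,q}X_{\bar p}\times Y_{\bar q}\times Z_{pq},$$
and add the relations from (i) over all the points of $Z$.

By (i), the space $\langle T\rangle+J_1(T')$ contains $\mathbb R^{L^2}\otimes\langle Z\rangle$. It also contains $\langle X_{\bar p}\times Y_{\bar q}\rangle\otimes J_1(Z_{pq})$, hence $\langle X_{\bar p}\times Y_{\bar q}\rangle\otimes\mathbb R^{M'}$. These four spaces span everything. The other equality in (7) is symmetric, and the size is $4e\lceil(L+1)/2\rceil^2$. $\square$

The collision in (i) sits at the boundary of the row and column condition of [1]. Its stability means that it deforms to supports with no row or column structure. It plays the role of the complete intersections in [9].

**Theorem 2 (Converse).** *Every dictionary satisfies $k^*\le\sigma$ and $k^*\le M/(D+2)+O_D(\sqrt{Mw})$.*

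*Proof.* Take (1) with $\dim F=\sigma$, on an open set disjoint from its image under $\psi$. Choose $\sigma+1$ points there such that all their subsets, and the images of these subsets, avoid the discarded null sets. The corresponding vectors (1) are dependent. This gives two distinct signals with equal measurements, so $k^*\le\sigma$.

Clearly $k^*\le M$, so for the second bound we may assume that $M/w$ is large. We degenerate the dictionary twice.

*Reduction to monomials.* Order the multi-indices by degree, then lexicographically. At a generic point $t^0$, let $\Lambda$ be the set of $\alpha$ for which $\partial^\alpha\varphi(t^0)$ is not a combination of earlier derivatives. Then $|\Lambda|=M$, and $|\alpha|<n$ on $\Lambda$. The complement of $\Lambda$ consists of the leading exponents of the spaces $G_l(0)$. So, by (4), $\Lambda$ is closed under decreasing coordinates.

In the basis $\partial^\alpha\varphi(t^0)/\alpha!$, $\alpha\in\Lambda$, the coordinates of $\varphi(t^0+y)$ are
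$$\varphi_\alpha(t^0+y)=y^\alpha+\text{later monomials}.$$
Take weights $\omega_a=1+\eta^a$ with $\eta>0$ small. Then $\omega\cdot\alpha<\omega\cdot\beta$ whenever $\alpha\in\Lambda$ and $\beta$ is later than $\alpha$. As $\epsilon\to0$,
$$\epsilon^{-\omega\cdot\alpha}\varphi_\alpha\bigl(t^0+(\epsilon^{\omega_a}y_a)_a\bigr)\to y^\alpha$$
in $C^1$ on compact sets. By Lemma 3, it suffices to find a stable collision for $(t^\alpha)_{\alpha\in\Lambda}$.

*Reduction to cubes.* Put $L=\lceil\sqrt{M/w}\rceil$, and cut $\Lambda$ into the pieces $\Lambda_j=\Lambda\cap(Lj+\{0,\dots,L-1\}^D)$. Every slice $\{\alpha_a=\text{const}\}$ of $\Lambda$ has at most $w$ elements. So all but at most $DLw$ of the $\alpha\in\Lambda$ satisfy $\alpha+(L,\dots,L)\in\Lambda$, and these lie in complete cubes.

Define
$$h(i)=\sum_{0\le u<i}\bigl(\lfloor u/L\rfloor+\lfloor(u+1)/L\rfloor\bigr).$$
For an integer $\nu\ge0$, the function $h(i)-2\nu i$ is minimal exactly on $\{\nu L,\dots,\nu L+L-1\}$. Multiply coordinate $\alpha$ of the dictionary by $\epsilon^{\sum_ah(\alpha_a)}$. For each nonempty $\Lambda_j$, use the chart $t_a=\epsilon^{-2j_a}y_a$, with $y$ in a compact part of the positive orthant. For small $\epsilon$, these charts have disjoint images. After division by a power of $\epsilon$, the dictionary in chart $j$ converges in $C^1$ to the vector with entries $y^\alpha$ on $\Lambda_j$ and zero elsewhere.

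In each complete cube, take the collision of Lemma 4(ii). For each incomplete cube, add to $C$ a set of $|\Lambda_j|$ points that span its coordinates, with coefficients zero. Together these form a stable collision of the limit, of size at most
$$\frac{M}{D+2}+O_D(M/L+Lw).$$
Lemma 3 finishes the proof. (If no cube is complete, then $M\le DLw$ and the bound is trivial.) $\square$

## 4. UNIQUENESS OF THE SPARSEST SOLUTION

For $k_0$, the competitor may have an exceptional support. The inclusion $J_1(T')\subset P+J_1(T)$ then has to be obtained in another way. We do so by a dimension count, at the price of a constant factor.

**Lemma 5.** *Let $l\ge c\ge1$ and $u\ge0$. If $G\subset H_l$ and $\dim G\ge r_{l-c}+u$, then $\dim H_1G\ge r_{l+1-c}+u$.*

*Proof.* By Macaulay's theorem [13, §4.2], among subspaces of a given dimension, $\dim H_1G$ is smallest for the span of the lexicographically largest monomials. This span contains $\xi_1^cH_{l-c}$ and $u$ further monomials. Multiply the former by $H_1$ and the latter by $\xi_D$. $\square$

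**Lemma 6.** *Fix $D$, $K$ and $\varepsilon>0$. Let $n^D\le KM$, let $M$ be sufficiently large, and let $\frac32(D+1)m\le(1-2\varepsilon)M$. Let $P\subset V$ move with $T=(t_1,\dots,t_m)$, and assume*
$$\langle T\rangle\subset P,\quad\partial P\subset V,\quad\dim V-\dim P\le Dm,\quad\dim V\le(D+2)m.$$
*Then $V=P+J_1(T)$.*

*Proof.* Since also $M\le n^D$, we have $M\asymp n^D$ and $w\asymp n^{D-1}$. Note that $J_1(T)\subset V$.

We construct spaces $0=F_0\subset F_1\subset\dots\subset F_m$, where $F_i$ depends only on $t_1,\dots,t_i$. At step $i$, with $t_i$ as the variable, let $p_l,q_l,f_l$ be the dimensions of
$$G_l(P+F_{i-1}),\qquad G_l(V+F_{i-1}),\qquad G_l(F_{i-1}).$$
Then $p_0=q_0=1$ and $q_1=D$. Put $\gamma_j=\sum_{l\le j}(q_l-p_l)$. Let $c=2$ if this is the first step with $p_1>0$, and let $c=1$ otherwise. Take the least $j$ with $\gamma_j\ge D+c-1$, and set $F_i=F_{i-1}+J_j(t_i)$.

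Suppose for the moment that such a $j$ exists at every step. By (3), step $i$ lowers $\dim(V+F_{i-1})-\dim(P+F_{i-1})$ by $\gamma_j$. This difference starts at no more than $Dm$ and remains nonnegative. So no step has $c=2$, which means that every step has $p_1=0$ and $j=1$. Then $F_m=J_1(T)$ and the final difference is zero, which is the assertion.

It remains to show that $j$ exists. We prove this by induction on $i$, together with the bound
$$\dim(V+F_i)<(1-\varepsilon)M,\tag{8}$$
which holds for $i=0$ because $D+2\le\frac32(D+1)$.

*Existence of $j$.* Write $j=\infty$ if there is none. We claim that
$$q_l\ge r_{l-c}+(D+c-2-\gamma_{l-1})\ge r_{l-c}\qquad(c\le l\le j).\tag{9}$$
The bracket is nonnegative by the choice of $j$. For $l=c=1$, the claim reads $q_1\ge D$. For $l=c=2$, it reads $q_2\ge1+p_1$, which follows from (4) and Lemma 5. If (9) holds for some $l<j$, then
$$p_l\ge r_{l-c}+(D+c-2-\gamma_l),$$
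so (4) and Lemma 5 give (9) for $l+1$.

Consequently,
$$\Delta_i:=\sum_{2\le l\le j}(r_l-q_l)\le\sum_{l<n}(r_l-r_{l-2})\le2w.$$
If $j=\infty$, then $\Delta_i$ is the codimension of $V+F_{i-1}$, which contradicts (8) for $i-1$. So $j$ is finite, and $\dim(V+F_i)=\dim(V+F_{i-1})+\Delta_i$.

*The cost of one step.* Put $\beta_i=\sum_{2\le l\le j}(q_l-f_l)$. Its terms are nonnegative. Lemma 1 and (8) give $f_l=0$ for $l\le\varepsilon M/w$. We claim that
$$\Delta_i\le\tfrac{D-1}{2}\beta_i,\tag{10}$$
up to an additive $O_D(1)$ at the one possible step with $c=2$.

First let $j\le\varepsilon M/w$. If $c=1$, then (10) follows from (9), because
$$r_l/r_{l-1}=(l+D-1)/l\le(D+1)/2\qquad(l\ge2).$$
If $c=2$, it follows in the same way, because $r_l/r_{l-2}\le3/2$ for all but $O_D(1)$ values of $l$.

Now let $j>\varepsilon M/w$. Then (9) gives $\beta_i\ge\sum_{2\le l\le\varepsilon M/w}r_{l-2}$. This sum has order $n^D$, so it exceeds $4w$, and (10) holds again.

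*The total cost.* By (3), step $i$ lowers $\dim(V+F_{i-1})-\dim F_{i-1}$ by $D+1+\beta_i$. The codimension of $V+F_i$ is at least $\varepsilon M-2w>w$. By the remark after Lemma 1, adding $J_1(t_{i+1}),\dots,J_1(t_m)$ successively to $F_i$ gains $D+1$ dimensions each time. Hence
$$\dim(V+F_i)-\dim F_i\ge(D+1)(m-i),$$
and so $\beta_1+\dots+\beta_i\le\dim V-(D+1)m\le m$. By (10),
$$\dim(V+F_i)\le(D+2)m+\tfrac{D-1}{2}m+O_D(1)=\tfrac32(D+1)m+O_D(1).$$
This proves (8). $\square$

**Theorem 3 (Sparsest solution).** *Fix $D$ and $K$. Uniformly over the dictionaries with $n^D\le KM$, as $M\to\infty$,*
$$k_0\ge\min\left\{\sigma,\ (1-o(1))\frac{2M}{3(D+1)}\right\}.$$

*Proof.* Fix $\varepsilon>0$, and let $k\le\sigma$ satisfy $\frac32(D+1)k\le(1-2\varepsilon)M$. Suppose that a signal $s$ with at most $k$ atoms has a competitor $s'\ne s$ that has no more atoms than $s$. Let $T$ be the part of the support of $s$ where $s\neq s'$, and let $T'$ be the part of the support of $s'$ outside that of $s$. Then (5) holds with $C=\emptyset$, $T\ne\emptyset$ and $|T'|\le|T|\le k$.

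If this happens for a non-null set of supports, Fubini's theorem shows that some stratum of such relations has a non-null projection to $T$. Take a local analytic section over $T$, and put
$$P=\langle T\cup T'\rangle,\qquad V=P+J_1(T').$$
Differentiating (5) gives $J_1(T)\subset V$, so $\partial P\subset V$. The dimension hypotheses of Lemma 6 hold because $|T'|\le|T|$. Thus $V=P+J_1(T)$. For large $M$, Lemma 2 now gives $\sigma<|T'|\le k$, a contradiction. $\square$

## 5. SEPARABLE DICTIONARIES

Let $\varphi=a_1\otimes\dots\otimes a_D$, where each $a_i$ has $n_i$ coordinates and full spark, and put $N=n_1\cdots n_D$. Examples of factors are:

- the monomials $(x^l)_l$;
- the cosines $(\cos lx)_l$ on $(0,\pi)$;
- the Gaussians $(e^{-(x-\tau_l)^2})_l$, with arbitrary distinct sample points $\tau_l$;
- the kernels $(1/(x+\tau_l))_l$ on $x>0$, with arbitrary distinct $\tau_l>0$.

The order satisfies $n\le1+\sum_i(n_i-1)$. The next lemma shows that full spark rules out aliasing.

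**Lemma 7.** $\sigma\ge\frac12\,(N-N/\min_in_i)$.

*Proof.* Suppose that (1) holds near $t$. Let $t'=\psi(t)$, and let $I\ne\emptyset$ be the set of coordinates in which $t$ and $t'$ differ.

By full spark, the span of the coordinates of $a_i$ has a basis $g_{i,l}$, $0\le l<n_i$, in which $g_{i,l}$ vanishes to order exactly $l$ at $t_i$. For $i\in I$, we can also require order exactly $n_i-1-l$ at $t_i'$. The product $g_\alpha=\prod_ig_{i,\alpha_i}$ has order $|\alpha|$ at $t$, and distinct products have distinct lowest monomials there. At $t'$ it has order $|\alpha'|$, where $\alpha'$ is obtained by replacing $\alpha_i$ with $n_i-1-\alpha_i$ for $i\in I$.

Let $W$ be spanned by the $g_\alpha$ with $|\alpha|<|\alpha'|$. Every nonzero $f\in W$ vanishes to a lower order at $t$ than at $t'$. On the other hand, if $f=c^T\varphi$ with $c\perp F$, then $f=\mu\cdot(f\circ\psi)$, so the two orders are equal. Hence $\dim F\ge\dim W$.

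The map $\alpha\mapsto\alpha'$ is an involution, and $|\alpha|=|\alpha'|$ holds for at most $N/\min_i n_i$ indices. So $\dim W\ge\frac12(N-N/\min_in_i)$. $\square$

**Theorem 4 (Separable dictionaries).** *(i) For any two analytic full-spark dictionaries with sparks $d_1$ and $d_2$, their product satisfies*
$$\left\lfloor\frac{(d_1-3)(d_2-3)-5}{4}\right\rfloor\le k^*<\left\lceil\frac{d_1}2\right\rceil\left\lceil\frac{d_2}2\right\rceil.$$

*(ii) Fix $D\ge2$, and let the $n_i$ tend to infinity with bounded ratios. Let $\mathcal L$ be any linear map from $\mathbb R^N$ onto $\mathbb R^M$, with $M\ge\frac{D+2}{2D+2}N$. Then the dictionary $\mathcal L\varphi$ satisfies*
$$k^*=(1+o(1))\frac{M}{D+2},\qquad k_0\ge(1-o(1))\frac{2M}{3(D+1)}.$$

*Proof.* (i) Here $w\le n_1+n_2-1$ and $r_2=3$, so
$$M-2w-r_2\ge(d_1-3)(d_2-3)-5.$$
By Lemma 7, $\sigma$ is at least a quarter of the right side. Theorem 1 gives the lower bound, and Lemmas 3 and 4(i) give the upper bound.

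(ii) Applying $\mathcal L$ does not increase the order, so $n^D=O(M)$. Taking the preimage of $F$ shows that $\mathcal L$ lowers $\sigma$ by at most $N-M$. Thus
$$\sigma\ge M-N/2-o(N)\ge M/(D+2)-o(N).$$
Now apply Theorems 1–3. $\square$

For $D=2$, part (ii) allows any pattern of up to one third of the samples to be missing.

The condition on $M$ cannot be lowered. Take monomials on $(-1,1)^D$, with $n_1$ even. Keep the $N/2$ coordinates that are even in $t_1$, together with $M-N/2$ others. Reflection in $t_1$ gives $\sigma\le M-N/2$, and Theorem 2 gives $k^*\le M-N/2$.

## 6. CONCLUSION

For analytic dictionaries with $n^D=O(M)$, there are asymptotically only two obstacles to decoding all amplitudes on almost all supports. One is aliasing, and the other is the count $(D+2)k\approx M$. Full spark removes the first. Hence spark(A)spark(B)/4 is the asymptotic threshold for every pair of analytic full-spark dictionaries.

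Two matters remain unsettled here. For the unique sparsest solution over such pairs, with large comparable sizes, we have only placed $k_0$ between $2/9$ and $1/4$ of the product of the sparks, up to lower-order terms. Also, our results concern uniqueness for continuous positions. They provide no efficient decoder, and they do not analyze the finite random dictionaries or the algorithm in the experiment of [1].
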